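\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb E}
\newcommand{\bH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\hZ}{\widehat Z}
\allowdisplaybreaks

\begin{document}

\title{A Lower Bound for Expectations Feedback in Optimal Portfolio Liquidation with Semimartingale Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

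\begin{abstract}
We consider the liquidation model of Fu, Horst and Xia, in which the drift of a semimartingale strategy triggers child orders and the expected child order flow moves the price. The authors regard the conditional expected flow as the more canonical choice. We show that this choice makes the value $-\infty$ for every feedback strength $\eps>0$. More generally, we let the flow be driven by a population's average forecast of the drift, and determine the critical feedback strength up to constant factors in terms of the speed at which the population learns. Our main result is a lower bound. As $\eps\to0$, the smallest worst-case error with which such forecasts can reproduce the conditional flow without admitting price manipulation is $c_*\eps+O(\eps^2)$, for an explicit constant $c_*$. No other feedback model achieves a better order. The bound is attained by forecasters who update at Poisson times. For them we solve the liquidation problem with a deterministic initial position at all subcritical feedback strengths. The optimal strategy is a semimartingale without interior jumps.
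\end{abstract}

\section{Introduction}

Fix a horizon $T\in(0,\infty)$ and a Brownian motion $W$ with augmented filtration $\mathbb F=(\cF_t)_{t\in[0,T]}$. We study the minimization of
\begin{equation}\label{cost}
J(Z)=\bE\left[\int_{[0,T]}\Big(Y_{t-}\,dZ_t+\frac{\gamma_2}{2}\,d[Z]_t+\sigma_t\,d[Z,W]_t\Big)+\int_0^T\lambda X_t^2\,dt\right]
\end{equation}
over c\`adl\`ag semimartingales $Z$, where
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX_t=-dZ_t,\\
&dY_t=-\rho Y_t\,dt+\gamma_1\,dC_t+\gamma_2\,dZ_t+\sigma_t\,dW_t,\\
&dC_t=-(\beta-\alpha)C_t\,dt+\alpha\hZ_t\,dt,\\
&X_{0-}=x_0,\quad Z_{0-}=Y_{0-}=C_{0-}=0,\quad X_T=0.
\end{aligned}\right.
\end{equation}
Here $Z$ is the volume sold by a large investor, $X$ is her inventory, $Y$ is the transient price impact and $C$ counts the child orders that her trading triggers. The process $\hZ$ is the volume to which the market responds. We call $\eps:=\gamma_1\alpha$ the \emph{feedback strength}.

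Fu, Horst and Xia \cite{FHX} solved this problem for $\hZ_t=\bE[Z_t]$ under a weak interaction condition. Their optimal strategy is a semimartingale whose only jumps occur at the two ends of the trading period. They derive the equation for $C$ from a market with Hawkes order arrivals, in which the drift of $Z$ raises the base intensities and the martingale part of $Z$ triggers nothing. Taking expectations discards everything the investor knows about her own trades. In \cite[Remark 2.1]{FHX} the conditional expectation given her trading rate is described as more canonical, and is set aside for want of a closed form.

We determine how far their result can be moved in this direction. The conditional flow does have a closed form, but the resulting control problem is ill-posed. For weak feedback one can come within a distance of order $\eps$ of the conditional flow and still solve the problem, and one cannot come closer.

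\subsection{Liquidation models with order flow feedback}

The transient impact in \eqref{state} is that of Obizhaeva and Wang \cite{OW}. Semimartingale strategies in such models are treated by Lorenz and Schied \cite{LS}, Ackermann et al.~\cite{AKU1} and Cheng et al.~\cite{CFX}, among others. Becherer et al.~\cite{BBF} and Ackermann et al.~\cite{AKU2} show that, without child orders, the trading cost extends continuously to large classes of strategies. Our results concern the loss of this continuity when child orders are added.

Self-exciting impact was studied by Cay\'e and Muhle-Karbe \cite{CM}. Hawkes flows controlled by the investor appear in Fu et al.~\cite{FHX1}, with absolutely continuous strategies and instantaneous impact, and again enter through their unconditional mean. We use the notion of price manipulation of Huberman and Stanzl \cite{HS}. Gatheral \cite{G} and, recently, Lee \cite{Lee} use it to restrict impact functions and decay kernels, and Alfonsi and Blanc \cite{AB} use it to restrict an exogenous Hawkes flow. Lecl\`ere and Rosenbaum \cite{LR} study impact generated by agents with common information and heterogeneous forecast horizons. We do not know of earlier work in which the absence of manipulation restricts the information on which the feedback is conditioned.

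\subsection{Contributions}

Throughout, the coefficients other than $\sigma$ are constant, $x_0$ is deterministic and the cost is \eqref{cost}, so there is neither a spread nor instantaneous impact. Our results are as follows.
\begin{itemize}
\item For every $\eps>0$ the conditional model, and the underlying Hawkes market itself, admit unbounded expected profits under arbitrarily tight position limits (Theorem \ref{thm:cond}).
\item Suppose that the market responds to the average forecast of the investor's drift in a population with an arbitrary distribution of information. Then the critical feedback strength is comparable to $1/(1+\cS)$, where $\cS$ measures the speed of learning (Theorem \ref{thm:speed}). If all forecasters have the same information, the model of \cite{FHX} is the only one that can be free of manipulation for some $\eps>0$.
\item As $\eps\to0$, the least error with which a manipulation-free population tracks the conditional flow is $c_*\eps+O(\eps^2)$. The order $\eps$ is a lower bound for every manipulation-free map $Z\mapsto\hZ$, linear or not. On an explicit range of risk-neutral parameters, so is the constant $c_*$ (Theorem \ref{thm:lower} and Section \ref{sec:ex}). The error of the model in \cite{FHX} is $\sqrt T$ for all $\eps$.
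\item The bound is attained by forecasters who update at Poisson times. For every subcritical $\eps$ this model has a unique optimal semimartingale strategy, which jumps only at $0$ and $T$ (Theorem \ref{thm:sol}).
\end{itemize}

Several ingredients are borrowed. Poisson updating is the sticky information model of Mankiw and Reis \cite{MR}. Solving a linear-quadratic problem one innovation at a time is a standard device in that literature. Rewriting the cost without $Z$ as an integrator follows \cite{AKU2}. That a martingale can be tracked closely by a finite variation strategy is familiar from large trader models; see Bank and Baum \cite{BB}. The form of $\cS$ is modelled on Muckenhoupt's condition for Hardy's inequality \cite{Mu}.

Section \ref{sec:main} states the results. Section \ref{sec:wp} treats wellposedness, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:ver} contains the matching construction and the verification argument. Section \ref{sec:ex} evaluates the constants for a risk-neutral investor, and Section \ref{sec:con} concludes.

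\medskip
\textbf{Notation.} We write $\bE_t=\bE[\,\cdot\,|\cF_t]$ and $H=L^2(\cF_T)$, with norm $|\cdot|_2$. The space of progressively measurable processes with $\|X\|^2=\bE\int_0^TX_t^2\,dt<\infty$ is $\bH$, with inner product $\langle\cdot,\cdot\rangle$. We use the same symbols for deterministic functions and for non-adapted processes. Convolution is $(f*x)(t)=\int_0^tf(t-s)x(s)\,ds$. Operators on $L^2(0,T)$ act on processes path by path.

\section{Model and main results}\label{sec:main}

The following \textbf{standing assumption} is in force.
\begin{enumerate}
\item The constants satisfy $\gamma_2>0$, $\gamma_1,\rho,\lambda\ge0$, $\alpha>0$, $\kappa:=\beta-\alpha>0$ and $\tilde a:=\gamma_2\rho+\lambda>0$.
\item The initial position $x_0$ is a real number, and $\sigma\in\bH$.
\end{enumerate}
We vary $\eps$ through $\gamma_1$. The constants $c_0,c_1,c_2,\eps_0$ and those implicit in $O(\cdot)$ depend only on $(\gamma_2,\rho,\lambda,\kappa,T)$.

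\subsection{The benchmark model}

As in \cite{FHX}, let $\mathscr A$ be the set of c\`adl\`ag semimartingales with $\bE[[Z]_T+\sup_tZ_t^2]<\infty$. Let $\mathscr A^\circ\subset\mathscr A$ consist of the strategies
\begin{equation}\label{strat}
Z=A+M,\qquad A_t=\int_0^tb_s\,ds+\sum_{t_j\le t}\xi_j,\qquad M_t=\int_0^tv_s\,dW_s,
\end{equation}
with $b,v\in\bH$ and finitely many block trades $\xi_j\in L^2(\cF_{t_j})$ at deterministic times $t_j\in[0,T]$. This class contains the optimal strategy of \cite{FHX}.

A \emph{feedback model} is any map $Z\mapsto\hZ$ from $\mathscr A^\circ$ to $\bH$. Its \emph{value} is the infimum of $J(Z)$ over all $Z\in\mathscr A^\circ$ with $Z_T=x_0$. A \emph{round trip} is a strategy $Z\in\mathscr A^\circ$ with $Z_T=0$, and $Q(Z)$ denotes its cost when $x_0=0$ and $\sigma=0$. The model is \emph{free of manipulation} if $Q(Z)\ge0$ for all round trips.

Our benchmark is the Hawkes market of \cite{FHX}. Let $Z$ have no block trades. Sell and buy orders $N^\pm$ are obtained by thinning two Poisson random measures, independent of each other and of $W$, with intensities
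\[
\mu+b_t^\pm+\alpha\int_{[0,t)}e^{-\beta(t-s)}\,dN_s^\pm ,
\]
where $\mu\ge0$. The realized child order flow is $\mathcal C=N^+-N^--A$.\footnote{In \cite{FHX} the process $Z$ is subtracted instead of $A$. This does not affect unconditional expectations. Conditionally it would count $-M$ as child orders, contrary to the assumption made there that the martingale part triggers none. Our statements on the Hawkes market refer to $\mathcal C$ as defined here.} Given $\cF_T$ the base intensities are deterministic, so $\bar N_t=\bE[N_t^+-N_t^-|\cF_T]$ solves the usual first moment equation
\[
\bar N_t=A_t+\alpha\int_0^te^{-\beta(t-s)}\bar N_s\,ds .
\]
Hence $C=\bar N-A$ satisfies $\dot C=-\kappa C+\alpha A$. Since $C_t$ depends only on $(b_s)_{s\le t}$, it is also the conditional expectation of $\mathcal C_t$ given the investor's trading rate. We therefore call $\hZ=A$ the \emph{conditional model}.

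The \emph{error} $\cE\in[0,\infty]$ of a feedback model is the smallest constant such that
\begin{equation}\label{err}
|\hZ_t-A_t|_2\le\cE\,\|b\|\qquad\text{for a.e. }t
\end{equation}
for all round trips without block trades before $T$. The model $\hZ=\bE[Z]$ has $\cE=\sqrt T$. Because $\dot C+\kappa C=\alpha\hZ$, the analogous error of the child order rate $\dot C$ lies between $\alpha\cE/(1+\kappa T)$ and $2\alpha\cE$.

\subsection{Expectations feedback}

Suppose that market participants, indexed by $i$, have filtrations $\mathcal G_t^i\subset\cF_t$ and react to their forecasts of the investor's drift. The average forecast is given by the operator $\Pi_t=\int\bE[\,\cdot\,|\mathcal G_t^i]\,m(di)$, where $m$ is a probability measure. We use only the following properties.

\begin{definition}
An \emph{expectation rule} is a family $\Pi=(\Pi_t)_{t\in[0,T]}$ of self-adjoint operators on $H$ with $\bE_0\le\Pi_s\le\Pi_t\le\bE_t$ for $s\le t$, in the sense of quadratic forms. It defines the feedback model
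\begin{equation}\label{rule}
\hZ_t=\int_0^t\Pi_sb_s\,ds+\sum_{t_j\le t}\Pi_{t_j}\xi_j .
\end{equation}
Its \emph{critical feedback strength} $\eps_c(\Pi)$ is the supremum of all $\eps\ge0$ for which this model is free of manipulation.
\end{definition}

The inequalities imply that $\Pi_t$ is a contraction with $\Pi_t=\Pi_t\bE_t=\bE_t\Pi_t$ and $\Pi_t1=1$. Monotonicity and polarization make $t\mapsto\Pi_t$ weakly measurable, so $(\Pi_tb_t)$ defines an element of $\bH$.

The rule $\Pi_t=\bE_0$ is the model of \cite{FHX}, and $\Pi_t=\bE_t$ is the conditional model. If all participants refresh their information at the jump times of independent Poisson clocks of rate $\nu\ge0$, we obtain the \emph{sticky rule}
\[
\Pi_t^\nu=e^{-\nu t}\,\bE_0+\int_0^t\nu e^{-\nu(t-s)}\,\bE_s\,ds .
\]
For a compact interval $I\subset[0,T]$ we put
\[
n(I)^2=\sup\sum_j\frac{|(\Pi_{t_j}-\Pi_{t_{j-1}})\xi|_2^2}{t_j-t_{j-1}},
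\]
where the supremum runs over all finite partitions $(t_j)$ of $I$ and all $\xi\in H$ with $|\xi|_2\le1$. The \emph{learning speed} of the rule is
\[
\cS(\Pi)=\sup_{0<t<T}\sqrt{T-t}\;n([0,t])\in[0,\infty].
\]

\subsection{The main results}

\subsubsection{Wellposedness}

\begin{theorem}\label{thm:cond}
Let $\eps>0$ and $\hZ=A$. For every $\delta>0$ there is a round trip without block trades such that $\sup_t|Z_t|\le\delta$ and $Q(Z)\le-1/\delta$. Its expected cost is unchanged if $C$ is replaced by the realized Hawkes flow $\mathcal C$ in the dynamics of $Y$.
\end{theorem}

\begin{theorem}\label{thm:speed}
There are constants $c_1,c_2>0$ such that every expectation rule satisfies
\[
\frac{c_1}{1+\cS(\Pi)}\le\eps_c(\Pi)\le\frac{c_2}{1+\cS(\Pi)},
\]
with $1/\infty=0$. The value is finite if $\eps<\eps_c(\Pi)$, and it is $-\infty$ if $\eps>\eps_c(\Pi)$.
\end{theorem}

In particular, wellposedness is lost as soon as a positive fraction of the market shares one nontrivial filtration, however coarse or delayed.

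\begin{corollary}\label{cor}
Let $\Pi_t=p\,\bE[\,\cdot\,|\mathcal G_t]+(1-p)\Pi_t'$, where $p\in(0,1]$, $\Pi'$ is an expectation rule and $(\mathcal G_t)$ is a subfiltration of $\mathbb F$. If $\mathcal G_\tau$ is not almost surely trivial for some $\tau<T$, then the value is $-\infty$ for every $\eps>0$.
\end{corollary}

\subsubsection{The lower bound}

We introduce the kernel and the operators
\begin{equation}\label{ops}
\begin{aligned}
k(t)&=e^{-\kappa t}-\rho\int_0^te^{-\rho(t-s)}e^{-\kappa s}\,ds, &\qquad \cK x&=x+k'*x,\\
(\mathcal Nx)(t)&=\frac{\gamma_2\rho^2}{2}\int_0^Te^{-\rho|t-s|}x(s)\,ds, & \cQ x&=\tilde a\,x-\mathcal Nx .
\end{aligned}
\end{equation}
The operator $\cQ$ is positive and invertible on $L^2(0,T)$; see \eqref{coer}. We put
\begin{equation}\label{consts}
y=\cQ^{-1}k,\qquad \Gamma=\langle y,k\rangle>0,\qquad c_*=\frac14\sqrt{\frac{\Gamma}{\tilde a}},\qquad \vartheta=\frac{\Gamma}{\|\cK^*y\|_{L^1}} .
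\end{equation}
Since $\cK1=k$, we have $\int_0^T\cK^*y\,dt=\Gamma$. Thus $0<\vartheta\le1$, and $\vartheta=1$ if $\cK^*y\ge0$. The next theorem is our main result. The models in it may depend on $\eps$.

\begin{theorem}\label{thm:lower}
There is $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$.
\begin{itemize}
\item[i)] Every expectation rule that is free of manipulation has $\cE\ge c_*\eps-O(\eps^2)$.
\item[ii)] Every feedback model that is free of manipulation has $\cE\ge\vartheta c_*\eps-O(\eps^2)$.
\item[iii)] There is a rate $\nu=(1+O(\eps))/(2c_*^2\eps^2)$ for which the sticky rule satisfies $\eps<\eps_c(\Pi^\nu)$ and $\cE\le c_*\eps+O(\eps^2)$.
\end{itemize}
Moreover, $1/\eps_c(\Pi^\nu)=c_*\sqrt{2\nu}+O(1)$ uniformly in $\nu\ge0$.
\end{theorem}

\subsubsection{The optimal strategy}

We show in Section \ref{sec:ver} that for the sticky rule \eqref{rule} can be written as
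\begin{equation}\label{sticky}
\hZ_t=\Pi_t^\nu Z_t-\nu\int_0^t(Z_s-\Pi_s^\nu Z_s)\,ds,\qquad t<T.
\end{equation}
This formula defines $J$ on all of $\mathscr A$. For a smooth function $F$ and $0\le s\le t\le T$ let
\[
G^F(t,s)=\gamma_2\rho^2e^{-\rho(t-s)}+\eps k'(t-s)F(s)-\eps k(t-s)F'(s),
\]
and define a self-adjoint operator on $L^2(0,\tau)$ by
\[
(\cQ_\tau^Fx)(t)=\big(\tilde a-\eps F(t)\big)x(t)-\frac12\int_0^\tau G^F(t\vee s,t\wedge s)\,x(s)\,ds .
\]
We need $F\equiv1$ and $F_\nu(t)=1-e^{-\nu t}$. Finally, let $g(t)=\gamma_2\rho e^{-\rho t}-\eps k(t)$.

\begin{theorem}\label{thm:sol}
Consider the sticky rule with $\nu\ge0$, and let $\eps<\eps_c(\Pi^\nu)$. The Fredholm equations
\[
2\cQ_T^1\varphi=g\ \text{ on }[0,T],\qquad 2\cQ_\tau^{F_\nu}\psi^\tau=\rho e^{-\rho\,\cdot}\ \text{ on }[0,\tau],\quad 0<\tau\le T,
\]
have unique solutions, and the following holds.
\begin{itemize}
\item[i)] The minimum of $J$ over all $Z\in\mathscr A$ with $Z_T=x_0$ is
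\[
V=\frac{x_0^2}{2}\big(\gamma_2-\langle g,\varphi\rangle\big)-\frac\rho2\int_0^T\bE[\sigma_s^2]\int_0^{T-s}e^{-\rho u}\psi^{T-s}(u)\,du\,ds .
\]
\item[ii)] The optimal strategy is unique, belongs to $\mathscr A^\circ$ and has no jumps in $(0,T)$. Its inventory is
\begin{equation}\label{opt}
X_t^*=x_0\varphi(t)+\int_0^t\psi^{T-s}(t-s)\,\sigma_s\,dW_s,\qquad 0\le t<T.
\end{equation}
\end{itemize}
\end{theorem}

For $\nu=0$ this is the problem solved in \cite{FHX}, started at time zero from a deterministic position.

\section{Wellposedness of the control problem}\label{sec:wp}

\subsection{The cost functional}

Let $q(X)=\langle X,\cQ X\rangle$. The kernel of $\mathcal N$ is positive semidefinite, and its row integrals are at most $\gamma_2\rho(1-e^{-\rho T/2})$. Schur's test gives
\begin{equation}\label{coer}
a_0\|X\|^2\le q(X)\le\tilde a\|X\|^2,\qquad a_0:=\lambda+\gamma_2\rho e^{-\rho T/2}>0 .
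\end{equation}
We put $L=\max_{[0,T]}|k'|>0$ and $K=1+LT$. Then $k(0)=1$ and $|k|\le K$, and $\cK$ and $\cK^*$ have norm at most $K$ on $L^p(0,T)$ for $1\le p\le\infty$. The operator $\cK$ is causal: $(\cK x)(t)$ depends only on the restriction of $x$ to $[0,t]$.

\begin{proposition}\label{prop:cost}
For all $Z\in\mathscr A$ with $Z_T=x_0$ and all $\hZ\in\bH$,
\[
J(Z)=\frac{\gamma_2}{2}x_0^2+q(X)+\eps\langle X,\cK\hZ\rangle-\langle\ell,X\rangle,\qquad
\ell_t:=\gamma_2\rho x_0e^{-\rho t}+\rho\int_0^te^{-\rho(t-s)}\sigma_s\,dW_s .
\]
In particular, the cost of a round trip is
\begin{equation}\label{Q}
Q(Z)=q(Z)-\eps\langle Z,\cK\hZ\rangle .
\end{equation}
\end{proposition}

\begin{proof}
Write $Y=Y^1+Y^2+Y^3$ for the parts driven by $Z$, $C$ and $W$. We have $Y^1=\gamma_2(P-X)$, where $\dot P=\rho(X-P)$ and $P_0=x_0$. It\^o's formula for $(Y^1)^2$ and the constraint $X_T=0$ yield
\begin{equation}\label{own}
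\begin{aligned}
\int_{[0,T]}Y^1_{t-}\,dZ_t+\frac{\gamma_2}{2}[Z]_T
&=\frac{\gamma_2}{2}P_T^2+\gamma_2\rho\int_0^T(X_t-P_t)^2\,dt\\
&=\frac{\gamma_2}{2}x_0^2+\gamma_2\rho\int_0^TX_t(X_t-P_t)\,dt .
\end{aligned}
\end{equation}
We insert $P=x_0e^{-\rho\cdot}+\rho e^{-\rho\cdot}*X$, add the risk term and take expectations. The result is $\frac{\gamma_2}{2}x_0^2+q(X)-\gamma_2\rho x_0\langle e^{-\rho\cdot},X\rangle$.

Solving the equations for $C$ and $Y^2$ gives $Y^2=\eps k*\hZ$, so that $\dot Y^2=\eps\cK\hZ$. By integration by parts,
\[
\int_{[0,T]}Y^2_t\,dZ_t=\int_0^TX_t\,dY^2_t,\qquad
\int_{[0,T]}\big(Y_t^3\,dZ_t+\sigma_t\,d[Z,W]_t\big)=\int_0^TX_{t-}\,dY_t^3 .
\]
The expectations are $\eps\langle X,\cK\hZ\rangle$ and $-\rho\langle X,Y^3\rangle$. Here $\int X_-\sigma\,dW$ is a martingale by the Burkholder--Davis--Gundy inequality.
\end{proof}

Consider an expectation rule. The round trip $Z=1_{[0,h)}$ has $\hZ=Z$ and $Q(Z)\le\tilde ah-\eps\int_0^hk\,dt$. Letting $h\to0$ shows that
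\begin{equation}\label{epsa}
\eps_c(\Pi)\le\tilde a .
\end{equation}
As $Q$ is affine in $\eps$, the rule is free of manipulation exactly for $\eps\in[0,\eps_c]$. For $\eps<\eps_c$ the form $Q$ is a convex combination of $q$ and the form at $\eps_c$, so
\begin{equation}\label{coerQ}
Q(Z)\ge(1-\eps/\eps_c)\,a_0\|Z\|^2 .
\end{equation}
Every $Z\in\mathscr A^\circ$ with $Z_T=x_0$ is the sum of the initial block $x_0$ and the round trip $-X$. By linearity,
\begin{equation}\label{JQ}
J(Z)=\frac{\gamma_2}{2}x_0^2+Q(-X)-\langle\ell-\eps x_0k,X\rangle .
\end{equation}
Hence the value is finite for $\eps<\eps_c$. For $\eps>\eps_c$, scaling a round trip of negative cost shows that the value is $-\infty$. This proves the last assertion of Theorem \ref{thm:speed}.

\subsection{Slow learning is sufficient}

\begin{proposition}\label{prop:suff}
If $\cS=\cS(\Pi)<\infty$, then $\|\hZ\|\le(1+4\cS)\|Z\|$ for all $Z\in\mathscr A^\circ$.
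\end{proposition}

\begin{proof}
Fix $\xi\in H$ and $t<T$, and let $U_s=\Pi_s\xi$. This function is H\"older continuous on $[0,t]$. Its dyadic piecewise linear interpolations converge uniformly, and their derivatives are bounded in $L^2(0,t;H)$ by $n([0,t])|\xi|_2$. Passing to a weak limit, we obtain
\[
U_s=U_0+\int_0^su_r\,dr,\qquad\int_0^t|u_s|_2^2\,ds\le n([0,t])^2|\xi|_2^2 .
\]
For a.e.\ $s$ the variable $u_s$ is a limit of backward difference quotients and hence $\cF_s$-measurable. Self-adjointness of $\Pi_s$ and Fubini's theorem give
\[
\bE[\xi\hZ_t]=\int_0^t\bE[U_sb_s]\,ds+\sum_{t_j\le t}\bE[U_{t_j}\xi_j]=\bE[U_tA_t]-\int_0^t\bE[u_sA_s]\,ds .
\]
Since $U_0$ is constant and $M$ is a martingale starting at zero, we also have $\bE[U_tM_t]=\int_0^t\bE[u_sM_s]\,ds$. Therefore $R_t:=\Pi_tZ_t-\hZ_t$ satisfies
\begin{equation}\label{ibp}
\bE[\xi R_t]=\int_0^t\bE[u_sZ_s]\,ds .
\end{equation}
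Let $s_j=T(1-2^{-j})$ and $z_j=\|Z1_{[s_{j-1},s_j)}\|$. For $t\le s_j$ it follows that
\[
|R_t|_2\le\sum_{i=1}^jn([0,s_i])\,z_i\le\cS\,T^{-1/2}\sum_{i=1}^j2^{i/2}z_i .
\]
As $s_j-s_{j-1}=T2^{-j}$, Young's convolution inequality yields
\[
\|R\|^2\le\cS^2\sum_{j\ge1}\Big(\sum_{i=1}^j2^{-(j-i)/2}z_i\Big)^2\le\frac{\cS^2\|Z\|^2}{(1-2^{-1/2})^2}\le16\,\cS^2\|Z\|^2 .
\]
The claim follows because $\Pi_t$ is a contraction.
\end{proof}

\subsection{Slow learning is necessary}

A position that is opened at time $s$, left to evolve as a martingale and closed at time $t$ does not net out in $\hZ$. The market registers the opening trade through $\Pi_s$ and the closing trade through $\Pi_t$. The investor can trade on the resulting child orders afterwards.

\begin{proposition}\label{prop:nec}
Let $0<\eps\le\eps_c(\Pi)$, and let $I=[\tau-h,\tau]\subset[0,T]$ with $0<h\le\min\{1/(4L),T-\tau\}$. Then
\[
\eps\sqrt h\;n(I)\le130\,\tilde aK^2 .
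\]
\end{proposition}

\begin{proof}
Fix a partition $(t_j)$ of $I$, and put $D_j=\Pi_{t_j}-\Pi_{t_{j-1}}$ and $\Delta_j=t_j-t_{j-1}$. We equip $\bigoplus_jL^2(\cF_{t_j})$ with the norm $(\sum_j\Delta_j|\zeta_j|_2^2)^{1/2}$. Let $n<\infty$ be the norm of the operator $\zeta\mapsto\sum_jD_j\zeta_j$ from this space to $H$. Its adjoint is $\xi\mapsto(D_j\xi/\Delta_j)_j$, so $n(I)$ is the supremum of $n$ over all partitions. Put $m=n\sqrt h$. We must show that $\eps m\le130\,\tilde aK^2$, and by \eqref{epsa} we may assume $m\ge1$.

Take $\zeta$ of norm one with $w:=\sum_jD_j\zeta_j\ne0$. Define
\[
Z_t=\sum_j\bE_t[\zeta_j]\,1_{[t_{j-1},t_j)}(t),\qquad Z_t'=\frac{w}{\sqrt h\,|w|_2}\,1_{[\tau,\tau+h)}(t).
\]
The $j$-th summand of $Z$ consists of the block $\bE_{t_{j-1}}[\zeta_j]$, a continuous martingale and the block $-\zeta_j$. The variable $w$ is $\cF_\tau$-measurable. Hence $Z$ and $Z'$ are round trips, with $\|Z\|\le1=\|Z'\|$. By \eqref{rule},
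\[
\hZ_t=\Pi_{t_{j-1}}\zeta_j-\sum_{i<j}D_i\zeta_i\quad\text{on }[t_{j-1},t_j),\qquad\hZ_t=-w\quad\text{on }[\tau,T],
\]
and $\hZ=0$ before $\tau-h$. Every partial sum $\sum_{i<j}D_i\zeta_i$ has norm at most $n$. Thus $\|\hZ1_{[0,\tau)}\|\le1+m$. Also $\|\widehat{Z'}1_{[0,\tau+h)}\|\le1$. Causality of $\cK$ gives
\[
|\langle Z,\cK\hZ\rangle|\le K(1+m),\qquad|\langle Z',\cK\widehat{Z'}\rangle|\le K,\qquad\langle Z,\cK\widehat{Z'}\rangle=0 .
\]
For $t\in[\tau,\tau+h)$ we have $|(\cK\hZ)_t+w|_2\le L\int_0^t|\hZ_s|_2\,ds\le L\sqrt h\,(1+2m)$. Consequently,
\[
\langle Z',\cK\hZ\rangle\le-\sqrt h\,|w|_2+\tfrac14(1+2m).
\]
As $Z$ and $Z'$ have disjoint supports, \eqref{coer} and \eqref{Q} imply for every $c>0$ that
\[
0\le Q(Z-cZ')\le(\tilde a+\eps K)(1+c^2)+\eps Km+c\,\eps\big(\tfrac14(1+2m)-\sqrt h\,|w|_2\big).
\]
We let $|w|_2\to n$. The last bracket tends to $\frac14-\frac m2\le-\frac m4$. With $c=8K$ we arrive at
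\[
\eps Km\le(\tilde a+\eps K)(1+64K^2)\le130\,\tilde aK^3,
\]
where we used $\eps\le\tilde a$ and $K\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
By Proposition \ref{prop:suff}, $Q(Z)\ge(a_0-\eps K(1+4\cS))\|Z\|^2$. This gives the lower bound with $c_1=a_0/(4K)$.

For the upper bound we may assume $\eps_c>0$. Let $\theta=\min\{1/2,1/(4LT)\}$, $s_j=T-T(1-\theta)^j$ and $h_j=s_{j+1}-s_j=\theta(T-s_j)$. Proposition \ref{prop:nec} applies to every interval $[s_j,s_{j+1}]$. By the Cauchy--Schwarz inequality, refining a partition does not decrease the sum that defines $n(\cdot)^2$. Hence $n(\cdot)^2$ is subadditive over adjacent intervals. For $t\in(s_j,s_{j+1}]$ we obtain
\[
(T-t)\,n([0,t])^2\le\Big(\frac{130\,\tilde aK^2}{\eps_c}\Big)^2(T-s_j)\sum_{i=0}^j\frac1{h_i}\le\Big(\frac{130\,\tilde aK^2}{\eps_c\,\theta}\Big)^2 .
\]
Together with \eqref{epsa}, this proves the upper bound with $c_2=\tilde a+130\,\tilde aK^2/\theta$.
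\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Divide $[0,\tau]$ into $d$ intervals of equal length. Since $\mathcal G_0$ is trivial and $\mathcal G_\tau$ is not, the increment of $\bE[\,\cdot\,|\mathcal G_t]$ over one of them is a nonzero orthogonal projection. Let $\xi$ be a unit vector in its range, and let $D$ be the increment of $\Pi$ over the same interval. Then $|D\xi|_2\ge\bE[\xi D\xi]\ge p$. Thus $n([0,\tau])^2\ge p^2d/\tau$ for every $d$, and $\cS(\Pi)=\infty$.
\end{proof}

\begin{remark}
The manipulation need not use strategies of infinite variation. Consider a common delay, $\Pi_t=\bE_{(t-\delta)^+}$ with $0<\delta<T$, and a partition of mesh at most $\delta$. In the proof of Proposition \ref{prop:nec} we may then take $\zeta_j$ to be $\cF_{t_{j-1}}$-measurable. The profitable round trip consists of finitely many block trades.
\end{remark}

\subsection{The conditional model}

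\begin{proof}[Proof of Theorem \ref{thm:cond}]
Choose $\eta\in C_c^1(0,T)$ with $|\eta|\le1$ and $\langle\eta,k\rangle>0$. Let $h>0$ be so small that $\eta=0$ on $[0,h]$ and
\[
c:=\tfrac1{14}\langle\eta,k\rangle-(K+LT)h>0 .
\]
Choose $\chi\in C_c^1(0,h)$ with $0\le\chi\le1$ and $\int\chi^2\,dt\ge h/2$. For $n\in\mathbb N$ put
\[
M_t=n\int_0^t\chi(s)\cos(nW_s)\,dW_s,\qquad Z_t=\chi(t)\sin(nW_t)-\eta(t)\operatorname{sgn}(M_h).
\]
By It\^o's formula, $Z$ is a round trip without block trades and with martingale part $M$. Moreover, $|Z|\le1$.

Since $\bE[\cos^2(nW_s)]\ge1/2$, we have $\bE[M_h^2]\ge n^2h/4$. Since $d[M]_t\le n^2dt$, It\^o's formula gives $\bE[M_h^4]\le3n^4h^2$. By H\"older's inequality,
\[
\bE|M_h|\ge\bE[M_h^2]^{3/2}\,\bE[M_h^4]^{-1/2}\ge n\sqrt h/14 .
\]
Next, $(\cK M)_t=\int_0^tk(t-s)\,dM_s$. Hence $|(\cK M)_t|_2\le Kn\sqrt h$ for $t\le h$, and $|(\cK M)_t-k(t)M_h|_2\le Lh\,n\sqrt h$ for $t\ge h$. It follows that $\langle Z,\cK M\rangle\le-c\,n\sqrt h$. As $\hZ=Z-M$,
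\[
Q(Z)=q(Z)-\eps\langle Z,\cK Z\rangle+\eps\langle Z,\cK M\rangle\le(\tilde a+\eps K)T-\eps c\,n\sqrt h .
\]
For large $n$ the round trip $\delta Z$ has the required properties.

If $C$ is replaced by $\mathcal C$, only $Y^2$ changes. It still has finite variation, and $Z$ is continuous, so its contribution to the cost is still $\int X\,dY^2$. This is a linear functional of $\mathcal C$ with $\cF_T$-measurable coefficients. It is integrable because $\bE[N_T^\pm|\cF_T]\le\frac\beta\kappa(\mu T+\int_0^T|b_t|\,dt)$. Conditioning on $\cF_T$ replaces $\mathcal C$ by $C$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We construct a single round trip, independent of the feedback model, that is profitable in every model whose error is too small. It combines a large position that is unwound on a time scale of order $\eps^2$ with a position of order one that earns from the child orders left behind.

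\begin{proof}[Proof of Theorem \ref{thm:lower} i) and ii)]
The function $y$ in \eqref{consts} is Lipschitz continuous because $\tilde ay=k+\mathcal Ny$. For small $\eps$ we put
\[
\nu=\frac1{2c_*^2\eps^2}=\frac{8\tilde a}{\Gamma\eps^2},\qquad r=\eps^4,\qquad\xi=\frac{W_r}{\sqrt r},\qquad z(t)=y(t)-\frac4\eps\,e^{-\nu t},
\]
and define
\[
Z_t=z(t)\,\bE_t[\xi]\quad\text{for }t<T,\qquad Z_T=0 .
\]
As $\bE[\xi]=0$, this round trip has no block trades before $T$. Its drift is $b_t=z'(t)\bE_t[\xi]$, and
\begin{equation}\label{bnorm}
\|b\|\le\|z'\|\le\frac4\eps\sqrt{\frac\nu2}+O(1)=\frac{2}{c_*\eps^2}+O(1).
\end{equation}

\emph{Step 1: the cost in an arbitrary model.} The function $\frac4\eps e^{-\nu\cdot}$ has $L^1$-norm $O(\eps)$, and its squared $L^2$-norm is at most $8/(\eps^2\nu)=\Gamma/\tilde a$. Since $\cQ y=k$ is bounded and $q(y)=\Gamma$, we get $q(z)\le2\Gamma+O(\eps)$. Furthermore, $\|z\|=O(1)$ and $\|Z-z\xi\|\le\|z\|_\infty\sqrt r=O(\eps)$. Hence $q(Z)\le2\Gamma+O(\eps)$.

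Let $\hat z(t)=\bE[\xi\hZ_t]$. As $\cK\hZ$ is adapted, $\langle Z,\cK\hZ\rangle=\langle z,\cK\hat z\rangle$. Thus, in every feedback model,
\begin{equation}\label{test}
Q(Z)\le2\Gamma-\eps\langle z,\cK\hat z\rangle+O(\eps).
\end{equation}

\emph{Step 2: the cost under an expectation rule.} Put
\[
F(s)=\bE[\xi\,\Pi_s\xi]\in[0,1],\qquad\pi=\int_0^T\nu e^{-\nu s}F(s)\,ds\in[0,1].
\]
Since $\Pi_s\bE_s=\Pi_s$, we have for $t<T$
\begin{equation}\label{zhat}
\hat z(t)=\int_0^tF(s)z'(s)\,ds=\frac{4\pi}{\eps}+O\Big(1+\frac{e^{-\nu t}}{\eps}\Big).
\end{equation}
The remainder has $L^1$-norm $O(1)$. Using $\cK1=k$, we obtain $\langle y,\cK\hat z\rangle=4\pi\Gamma/\eps+O(1)$. Also $\langle\frac4\eps e^{-\nu\cdot},\cK\hat z\rangle=O(\eps)\|\hat z\|_\infty=O(1)$. Therefore, uniformly over all expectation rules,
\begin{equation}\label{gain}
\eps\langle z,\cK\hat z\rangle=4\pi\Gamma+O(\eps).
\end{equation}
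We denote by $\hat z^\circ$ and $\pi^\circ$ the quantities of the conditional model. There $F(s)=1$ for $s\ge r$, so
\[
1\ge\pi^\circ\ge e^{-\nu r}-e^{-\nu T}=1-O(\eps^2).
\]
By \eqref{err}, every feedback model satisfies
\begin{equation}\label{close}
|\hat z^\circ(t)-\hat z(t)|\le\cE\,\|b\|\qquad\text{for a.e. }t.
\end{equation}

\emph{Step 3: proof of i).} If the rule is free of manipulation, then \eqref{test} and \eqref{gain} force $\pi\le\frac12+O(\eps)$. By \eqref{zhat}, for $T/2\le t<T$,
\[
\hat z^\circ(t)-\hat z(t)=\frac4\eps(\pi^\circ-\pi)+O(1)\ge\frac2\eps-O(1).
\]
Now \eqref{bnorm} and \eqref{close} give $\cE\ge c_*\eps-O(\eps^2)$.

\emph{Step 4: proof of ii).} We apply \eqref{gain} to the conditional model and use \eqref{close} in \eqref{test}. In any model that is free of manipulation,
\[
0\le Q(Z)\le-2\Gamma+O(\eps)+\eps\,\cE\,\|b\|\,\|\cK^*z\|_{L^1}.
\]
Since $\|\cK^*z\|_{L^1}\le\Gamma/\vartheta+O(\eps)$, we conclude from \eqref{bnorm} that $\cE\ge\vartheta c_*\eps-O(\eps^2)$.
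\end{proof}

\section{The verification theorem}\label{sec:ver}

In this section $\Pi=\Pi^\nu$, $F=F_\nu$ and $f=F'=\nu e^{-\nu\cdot}$.

\subsection{Decomposition of the cost}

For $\xi=\bE[\xi]+\int_0^T\phi_s\,dW_s$ the stochastic Fubini theorem gives
\begin{equation}\label{Pinu}
\Pi_t\xi=\bE[\xi]+\int_0^tF(t-s)\phi_s\,dW_s .
\end{equation}
Thus $\Pi$ is an expectation rule. It satisfies $\frac{d}{dt}\Pi_t\xi=\nu(\bE_t-\Pi_t)\xi$ and, for $\nu>0$,
\begin{equation}\label{lag}
\int_0^T|(\bE_t-\Pi_t)\xi|_2^2\,dt=\int_0^T\!\!\int_0^te^{-2\nu(t-s)}\bE[\phi_s^2]\,ds\,dt\le\frac{|\xi|_2^2}{2\nu}.
\end{equation}
Hence $\cS(\Pi)<\infty$, and \eqref{ibp} turns into \eqref{sticky}. In the absence of block trades up to time $t$ we have $\bE[\xi(A_t-\hZ_t)]=\int_0^t\bE[b_s(\bE_s-\Pi_s)\xi]\,ds$. So \eqref{lag} also shows that
\begin{equation}\label{errnu}
\cE\le1/\sqrt{2\nu}.
\end{equation}

By \eqref{sticky} and \eqref{Q}, $Q$ extends to a continuous quadratic form on $\bH$, and \eqref{JQ} holds on $\mathscr A$. Adapted step processes that vanish at $T$ are round trips and are dense in $\bH$. Hence \eqref{coerQ} holds on $\bH$ whenever $\eps<\eps_c$.

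Every $X\in\bH$ has a unique representation
\begin{equation}\label{repr}
X_t=\bar x(t)+\int_0^tx^s(t-s)\,dW_s,\qquad\|X\|^2=\|\bar x\|^2+\bE\int_0^T\|x^s\|_{L^2(0,T)}^2\,ds .
\end{equation}
Here $\bar x\in L^2(0,T)$, and $s\mapsto x^s$ is a progressively measurable $L^2(0,T)$-valued process with $x^s=0$ on $(T-s,T)$. Indeed, the map $(\bar x,x)\mapsto X$ is an isometry, and by martingale representation its range contains the step processes.

Convolution with a bounded deterministic function acts separately on $\bar x$ and on each $x^s$, restricted to $(0,T-s)$, by the stochastic Fubini theorem. By \eqref{sticky} and \eqref{Pinu}, the map $X\mapsto\widehat X$ fixes $\bar x$ and sends $x^s$ to $Fx^s-1*(fx^s)$. Moreover, $q(X)=\tilde a\|X\|^2-\gamma_2\rho^2\langle X,e^{-\rho\cdot}*X\rangle$ and $\cK(1*x)=k*x$. It\^o's isometry therefore gives
\begin{equation}\label{split}
Q(X)=\bar q(\bar x)+\bE\int_0^Tq_\nu(x^s)\,ds,
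\end{equation}
where the forms $\bar q$ and $q_\nu$ on $L^2(0,T)$ are
\begin{align*}
\bar q(x)&=q(x)-\eps\langle x,\cK x\rangle=\langle x,\cQ_T^1x\rangle,\\
q_\nu(x)&=q(x)-\eps\langle x,\cK(Fx)\rangle+\eps\langle x,k*(fx)\rangle=\langle x,\cQ_T^Fx\rangle .
\end{align*}

\subsection{The critical updating rate}

\begin{proposition}\label{prop:rate}
There is a constant $c_0$ such that $1/\eps_c(\Pi^\nu)\le c_*\sqrt{2\nu}+c_0$ for all $\nu\ge0$.
\end{proposition}

\begin{proof}
The terms $\langle x,\cK x\rangle$ and $\langle x,\cK(Fx)\rangle$ are at most $Kq(x)/a_0$ in absolute value. By \eqref{split} it suffices to prove that, uniformly in $\nu$,
\begin{equation}\label{key}
\langle x,k*(fx)\rangle\ge-\big(c_*\sqrt{2\nu}+O(1)\big)\,q(x).
\end{equation}

The form $\langle x,k*(fx)\rangle-\langle x,k\rangle\langle f,x\rangle$ has the kernel $(k(t-s)1_{\{s<t\}}-k(t))f(s)$. Its squared Hilbert--Schmidt norm is at most
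\[
\int_0^T(K^2s+L^2Ts^2)f(s)^2\,ds\le\tfrac14(K^2+L^2T^2).
\]
We may therefore replace the left side of \eqref{key} by $\langle x,k\rangle\langle f,x\rangle$.

In any real inner product space,
\[
2(x,u)(x,w)\ge\big((u,w)-|u|\,|w|\big)|x|^2 .
\]
For unit vectors $u,w$ this follows from $4(x,u)(x,w)\ge-(x,u-w)^2$, and in general by scaling. We apply it to the inner product $\langle\cdot,\cQ\,\cdot\rangle$ with $u=y$ and $w=\cQ^{-1}f$, and obtain
\[
2\langle x,k\rangle\langle f,x\rangle\ge\Big(\langle y,f\rangle-\sqrt{\Gamma\langle f,\cQ^{-1}f\rangle}\Big)\,q(x).
\]
Since $\|f\|_{L^1}\le1$, both $\langle y,f\rangle$ and $\|\mathcal Nf\|$ are $O(1)$. From $\tilde a\cQ^{-1}f=f+\cQ^{-1}\mathcal Nf$ we get $\tilde a\langle f,\cQ^{-1}f\rangle\le\|f\|^2+O(\|f\|)$. As $\|f\|^2\le\nu/2$,
\[
\frac12\sqrt{\Gamma\langle f,\cQ^{-1}f\rangle}\le\frac12\sqrt{\frac{\Gamma\nu}{2\tilde a}}+O(1)=c_*\sqrt{2\nu}+O(1).
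\]
This proves \eqref{key}.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:lower}]
For small $\eps$ define $\nu$ by $c_*\sqrt{2\nu}=1/\eps-c_0-1$. Then $\eps<\eps_c(\Pi^\nu)$ by Proposition \ref{prop:rate}, and $\cE\le c_*\eps+O(\eps^2)$ by \eqref{errnu}. This is iii).

Now let $\nu>0$ be arbitrary. The sticky rule is free of manipulation at $\eps=\min\{\eps_c(\Pi^\nu),\eps_0\}>0$. If $\eps_0$ is small enough, then i) and \eqref{errnu} give
\[
c_*\sqrt{2\nu}\le1/\eps+O(1)\le1/\eps_c(\Pi^\nu)+O(1).
\]
This is trivial for $\nu=0$, and the reverse inequality is Proposition \ref{prop:rate}.
\end{proof}

\subsection{Verification}

\begin{proof}[Proof of Theorem \ref{thm:sol}]
By \eqref{coerQ}, $Q(X)\ge c\|X\|^2$ on $\bH$ for some $c>0$. Taking $X$ deterministic shows that $\bar q(x)\ge c\|x\|^2$. If $x$ vanishes on $(T-r,T)$, we take $\bar x=0$ and $x^s=x1_{\{s\le r\}}$ in \eqref{split} and find $q_\nu(x)\ge c\|x\|^2$. By density this holds for all $x$. Hence $\cQ_T^1$ and all $\cQ_\tau^F$ are invertible, and their inverses have norm at most $1/c$. So $\varphi$ and $\psi^\tau$ exist, are unique, and are bounded in $L^2$ uniformly in $\tau$.

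By \eqref{epsa} we have $\tilde a-\eps F\ge\tilde a-\eps>0$. The kernel $G^F(t\vee s,t\wedge s)$ is Lipschitz continuous. The identity
\begin{equation}\label{psi}
\psi^\tau(t)=\frac{1}{2(\tilde a-\eps F(t))}\Big(\rho e^{-\rho t}+\int_0^\tau G^F(t\vee s,t\wedge s)\psi^\tau(s)\,ds\Big)
\end{equation}
thus shows that $\psi^\tau$ is bounded and Lipschitz continuous on $[0,\tau]$, uniformly in $\tau$. The same argument applies to $\varphi$. For $\tau<\tau'$ we have $\cQ_\tau^F(\psi^{\tau'}-\psi^\tau)=\frac12\int_\tau^{\tau'}G^F(s,\cdot)\psi^{\tau'}(s)\,ds$ on $[0,\tau]$. Together with \eqref{psi}, this shows that $\psi^\tau(t)$ is jointly continuous in $(\tau,t)$.

The stochastic Fubini theorem now turns \eqref{opt} into
\[
X_t^*=x_0\varphi(t)+\int_0^t\psi^{T-s}(0)\,\sigma_s\,dW_s+\int_0^t\Big(\int_0^u(\psi^{T-s})'(u-s)\,\sigma_s\,dW_s\Big)du .
\]
With $X_T^*=0$, the strategy $Z^*=x_0-X^*$ is of the form \eqref{strat}, with block trades only at $0$ and $T$.

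Finally, let $Z\in\mathscr A$ with $Z_T=x_0$, and represent its inventory as in \eqref{repr}. We extend $\psi^\tau$ by zero to $[0,T]$. By \eqref{JQ} and \eqref{split},
\begin{align*}
J(Z)&=\frac{\gamma_2}{2}x_0^2+\bar q(\bar x)-x_0\langle g,\bar x\rangle+\bE\int_0^T\Big(q_\nu(x^s)-\sigma_s\int_0^T\rho e^{-\rho u}x^s(u)\,du\Big)ds\\
&=V+\bar q(\bar x-x_0\varphi)+\bE\int_0^Tq_\nu\big(x^s-\sigma_s\psi^{T-s}\big)\,ds\\
&=V+Q(X-X^*).
\end{align*}
Hence $J(Z)\ge V$, with equality if and only if $X=X^*$ in $\bH$. Both processes are c\`adl\`ag and vanish at $T$, so in that case they are indistinguishable.
\end{proof}

\section{The risk-neutral example}\label{sec:ex}

For a risk-neutral investor the constants have a closed form.

\begin{proposition}
If $\lambda=0$, then
\[
c_*=\frac{1}{4\gamma_2\rho}\left(\frac{1-e^{-2\kappa T}}{2\kappa}-\frac{\rho\,(1-e^{-\kappa T})^2}{\kappa^2(2+\rho T)}\right)^{1/2}.
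\]
If in addition
\begin{equation}\label{cond}
\rho\,(e^{\kappa T}-1-\kappa T)\le2\kappa,
\end{equation}
then $\vartheta=1$. In this case the infimum of the error over all manipulation-free feedback models is $c_*\eps+O(\eps^2)$ as $\eps\to0$.
\end{proposition}

\begin{proof}
The Volterra operators $\mathcal V_cx=x-c\,e^{-c\,\cdot}*x$ are invertible, and $\cK=\mathcal V_\rho\mathcal V_\kappa$ and $k=\mathcal V_\rho e^{-\kappa\cdot}$. The first line of \eqref{own} with $x_0=0$ reads
\[
q(x)=\gamma_2\rho\,\|\mathcal V_\rho x\|^2+\frac{\gamma_2\rho^2}{2}\langle1,\mathcal V_\rho x\rangle^2 .
\]
As $q$ is invariant under time reversal, the same formula holds with $\mathcal V_\rho^*$ in place of $\mathcal V_\rho$. The function $y$ minimizes $q(x)-2\langle x,k\rangle$. Hence $p=\mathcal V_\rho^*y$ satisfies $\gamma_2\rho\,p+\frac12\gamma_2\rho^2\langle1,p\rangle=e^{-\kappa\cdot}$, that is,
\[
\gamma_2\rho\,p(t)=e^{-\kappa t}-\frac{\rho\,(1-e^{-\kappa T})}{\kappa(2+\rho T)} .
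\]
The formula for $c_*$ follows from $\Gamma=\langle p,e^{-\kappa\cdot}\rangle$ and $\tilde a=\gamma_2\rho$. The function $p$ is decreasing, and \eqref{cond} is equivalent to $p(T)\ge0$. In that case
\[
(\cK^*y)(t)=p(t)-\kappa\int_t^Te^{-\kappa(s-t)}p(s)\,ds\ge0 ,
\]
so $\vartheta=1$. The last assertion follows from Theorem \ref{thm:lower}.
\end{proof}

The risk-neutral parameters of \cite[Figure 1]{FHX} are $T=1$, $\rho=0.7$, $\gamma_2=0.5$ and $\kappa=0.6$. They satisfy \eqref{cond} and give $c_*\approx0.47$. At the feedback strength $\eps=0.05$ used there, the leading term of the minimal error is about $0.024$, and that of the corresponding updating rate is about $900$. The error of the unconditional expectation is $1$.

\section{Conclusion}\label{sec:con}

The unconditional expectation in \cite{FHX} was chosen for tractability and because child orders are not observed. It also protects the model against manipulation. It cannot be replaced by a forecast of the drift based on any common filtration that is nontrivial before $T$. It can be replaced by an average of staggered forecasts, and the optimal strategy then keeps its form. For weak feedback this reduces the error from $\sqrt T$ to $c_*\eps+O(\eps^2)$, and no manipulation-free expectation rule does better.

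Our negative results depend on the cost \eqref{cost} and on the assumption of \cite{FHX} that the martingale part of a strategy triggers no child orders. If that assumption is dropped, one may take $\hZ=Z$, which by \eqref{Q} is free of manipulation for $\eps\le a_0/K$ but describes a different market. We have not determined the minimal error outside the weak feedback regime, nor the best constant for arbitrary feedback models when $\vartheta<1$.

\end{document}
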